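# The Reach of Online Learning Algorithms with a Fixed Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online algorithms which start from zero, keep a bounded number of functions, and update them linearly with one kernel function per example. The coefficients may depend arbitrarily on the data seen so far. For a Gaussian kernel of fixed width on $[-1,1]^n$ and an input density bounded above and below, we show that $t$ examples reach the Gaussian-weighted polynomials of degree of order $(t/\log t)^{1/(n+1)}$ and, with high probability, essentially nothing else. This determines the best rate of such algorithms on Hölder classes. Under Gaussian noise of fixed positive variance, it matches the batch rate if and only if the smoothness exceeds $1/2$.

## 1 Introduction

Let $(x_i,y_i)\in X\times\mathbb R$ be independent examples from a measure $\rho$ with regression function $f_\rho$, and let $K$ be a kernel on $X$. The online algorithm of [Smale and Yao 2006], started at $f_0=0$, has the form

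$$f_i=f_{i-1}-\gamma_i\big((f_{i-1}(x_i)-y_i)K_{x_i}+\lambda_if_{i-1}\big).\tag{1}$$

That paper bounds the error for a fixed $\lambda$ and polynomially decaying $\gamma_i$, and compares the bound with one for *batch learning*. We ask how far the error can be reduced when $\gamma_i$ and $\lambda_i$ are arbitrary functions of the first $i$ examples, and momentum or averaging is allowed as well.

One feature of (1) survives every choice of parameters. The function $K_{x_i}$ receives its coefficient before the later inputs are known, and afterwards it is only rescaled together with all earlier terms. A batch learner chooses its coefficients jointly.

For a fixed Gaussian kernel on the $n$-dimensional cube, with an input density bounded above and below, we show that this difference costs one dimension. On a Hölder ball of smoothness $s$, with Gaussian noise of variance $\sigma^2\le1$, the best worst-case mean squared error of an online learner keeping a fixed number of functions has order

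$$\Big(\frac{\sigma^2}{t}\Big)^{\frac{2s}{2s+n}}+\Big(\frac{\log t}{t}\Big)^{\frac{2s}{n+1}}.$$

A batch learner achieves this expression with $n$ in place of $n+1$. The second term is a lower bound even for a learner that knows $f_\rho$ and has unlimited computing power. The matching upper bound uses data-dependent steps of both signs.

Section 2 defines the algorithms and states Theorem A, on the functions they can reach. Section 3 states Theorem B, on cancellation in Hilbert spaces, and derives from it the negative parts of Theorem A. Section 4 proves Theorem B and the estimates used with it. Section 5 proves the positive part of Theorem A. Section 6 gives the learning rates and the comparison with batch learning. Section 7 discusses Adaline and earlier work. The Appendix collects estimates on polynomials.

### 1.1 Notation

Let $X=[-1,1]^n$. We assume throughout that the marginal $\rho_X$ has a density lying between two positive constants. Fix $b>0$ and put

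$$K(x,x')=e^{-b\|x-x'\|^2/2}=\omega(x)\omega(x')e^{b\langle x,x'\rangle},\qquad \omega(x)=e^{-b\|x\|^2/2}.$$

Write $K_x=K(x,\cdot)$, and let $\mathscr H_K$ be the Reproducing Kernel Hilbert Space (RKHS) of $K$. The norms of $\mathscr H_K$, $L^2(\rho_X)$ and $C(X)$ are $\|\cdot\|_K$, $\|\cdot\|_\rho$ and $\|\cdot\|_\infty$. Let $\mathscr P_k$ be the polynomials of total degree at most $k$, and $\mathscr G_k=\omega\mathscr P_k$. Coordinates are written as superscripts.

Positive constants $C,c$ may change from line to line. They depend only on $n$, $b$, the density bounds, and $s$ where it occurs. Constants $C_m,c_m$ may also depend on $m$. "Large" means beyond a threshold with the same dependence as the constants in the statement.

## 2 Online Schemes in RKHS

Let $(\mathscr F_i)_{i\ge0}$ be any filtration such that $(x_i,y_i)$ is $\mathscr F_i$-measurable and $x_i$ is independent of $\mathscr F_{i-1}$.

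**Definition 2.1.** An *online scheme with $m$ registers* is a sequence of random subspaces of $\mathscr H_K$ such that $V_i$ is $\mathscr F_i$-measurable and

$$V_0=\{0\},\qquad V_i\subseteq V_{i-1}+\mathbb RK_{x_i},\qquad\dim V_i\le m.$$

After $t$ examples it may output any element of $V_t$.

Algorithm (1), with any real $\mathscr F_i$-measurable $\gamma_i$ and $\lambda_i$, has one register. A momentum term, a running weighted average, a mini-batch accumulator or a parallel run each adds one more. Taking $m=t$ allows every element of $\operatorname{span}\{K_{x_1},\dots,K_{x_t}\}$, which is batch learning. A bounded $m$ does not cover repeated passes, operator preconditioning or a changing kernel width.

Say that $f\in C(X)$ has *essential degree $k$* if some $g\in\mathscr G_k$ satisfies

$$\|f-g\|_\infty\le k^{-k/4}\|f\|_\rho.\tag{2}$$

**Theorem A.** *The following hold for large $t$.*

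*(1) Fix $m$ and let $k\ge C_m(t/\log t)^{1/(n+1)}$. For every online scheme with $m$ registers, with probability at least $1-1/t$, all elements of $V_t$ have essential degree $k$.*

*(2) For all $1\le m\le t$, the same conclusion holds if $k\ge C\,(t\,m^{1/n}\log^nt)^{1/(n+1)}$.*

*(3) Conversely, let $C\le k\le c\,(t/\log t)^{1/(n+1)}$ and $g\in\mathscr G_k$. There are coefficients $c_i$, depending only on $g$ and $x_1,\dots,x_i$, such that*

$$\mathbb E\Big\|\sum_{i=1}^tc_iK_{x_i}-g\Big\|_\infty^2\le k^{-2k}\|g\|_\rho^2.$$

*Remark 2.2.* The partial sums in (3) form a scheme with one register. They are the iterates of (1) with $\lambda_i=0$ and $\gamma_i=c_i/(y_i-f_{i-1}(x_i))$, provided the denominators are nonzero. This holds almost surely when the conditional law of $y$ has no atoms. These steps may be huge and of either sign. Their purpose is to show that part (1) is sharp.

*Remark 2.3.* Suppose $|y|\le1$, $\lambda_i\ge0$ and $0\le\gamma_i\le1/(1+\lambda_i)$, which covers the steps of [Smale and Yao 2006]. Then $\|f_i\|_K\le i$, so the coefficients of $f_t$ have absolute sum at most $t^2$. By Lemma A.2(2), $f_t$ is within $1/t$ of $\mathscr G_k$ for some $k=O(\log t/\log\log t)$. A free choice of steps therefore raises the degree from logarithmic to a power of $t$, and Theorem A identifies the power.

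## 3 Cancellation in Hilbert Spaces

A sum of Gaussians can have a significant component of high degree only if its coefficients cancel to high precision. We show that online schemes produce cancellation slowly.

Let $W$ be a real separable Hilbert space. Let $u_1,\dots,u_t$ be identically distributed unit vectors in $W$, with $u_i$ measurable for $\mathscr F_i$ and independent of $\mathscr F_{i-1}$. Define $\Phi:\mathbb R^t\to W$ by $\Phi a=\sum a_iu_i$. Let $S_i\subseteq\mathbb R^t$ be $\mathscr F_i$-measurable subspaces with

$$S_0=\{0\},\qquad S_i\subseteq S_{i-1}+\mathbb Re_i,\qquad\dim S_i\le m,\tag{3}$$

where $e_1,\dots,e_t$ is the standard basis. The *cancellation* $\chi_i\in[0,\infty]$ is the least constant such that $\|a\|_1\le\chi_i\|\Phi a\|$ for all $a\in S_i$.

**Theorem B.** *Let $0<\delta<1$. In each hypothesis below, $U$ ranges over all fixed subspaces of $W$ of dimension at most $m$.*

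*(1) If $\mathbb E\operatorname{dist}(u_1,U)^{-\zeta}\le e^\kappa$ with $\zeta>0$, then with probability at least $1-\delta$,*

$$\chi_t\le t\,(e^{\kappa t}/\delta)^{1/\zeta}.$$

*(2) Let $1\le B\le t$ and $\eta>0$. If $\mathbb P\{\operatorname{dist}(u_1,U+\operatorname{span}\{u_2,\dots,u_B\})<\eta\}\le\delta/t$, then with probability at least $1-\delta$,*

$$\chi_t\le(1+B/\eta)^{\lceil t/B\rceil}.$$

We apply this to trigonometric polynomials. Let $\mathscr T_r$ be the real trigonometric polynomials on the torus $[-\pi,\pi)^n$ of degree at most $r$ in each variable. Give it the $L^2$ inner product of the uniform probability measure. Put $N_r=(2r+1)^n$ and

$$u_r(\theta)=N_r^{-1/2}\sum_{\xi\in\mathbb Z^n,\ \|\xi\|_\infty\le r}\cos\langle\xi,\cdot-\theta\rangle.$$

Parseval's identity shows that $u_r(\theta)$ is a unit vector and that, for $q\in\mathscr T_r$,

$$\langle q,u_r(\theta)\rangle=N_r^{-1/2}q(\theta),\qquad\|u_r(\theta)-u_r(\theta')\|\le r\|\theta-\theta'\|_1.\tag{4}$$

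**Proposition 3.1.** *Let $\theta_1,\theta_2,\dots$ be i.i.d. in $[-1,1]^n$ with density at most $C$. Let $U\subseteq\mathscr T_r$ have dimension at most $m$.*

*(1) If $r\ge4m$, then $\mathbb E\operatorname{dist}(u_r(\theta_1),U)^{-1/(2m)}\le1+C_mr^{-n}$.*

*(2) Let $t$ be large, $1\le B\le t$ and $j=\lceil m^{1/n}\rceil$. If $\max\{2j,\,72B^{1/n}\log t\}\le r\le t^2$, then with probability at least $1-t^{-2}$,*

$$\operatorname{dist}\big(u_r(\theta_1),\,U+\operatorname{span}\{u_r(\theta_2),\dots,u_r(\theta_B)\}\big)\ge t^{-Cj}.$$

Both results are proved in Section 4.

*Proof.* **(Theorem A, parts (1) and (2).)** Let $\theta(x)=2\arctan(x/2)$, taken coordinatewise. The points $\theta_i=\theta(x_i)$ lie in $[-1,1]^n$ and have a bounded density. For an integer $r$ to be chosen, put

$$J(x)=\prod_{\nu=1}^n\big(1+(x^\nu)^2/4\big)^r.$$

In each coordinate $e^{\pm\mathrm i\theta}=(1\pm\mathrm ix/2)^2/(1+x^2/4)$. Hence for $q\in\mathscr T_r$,

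$$p_q:=J\cdot(q\circ\theta)\in\mathscr P_{2nr},\qquad\|p_q\|_\infty\le C^r\|q\|.\tag{5}$$

For $a\in\mathbb R^t$ define

$$f_a=\sum_ia_iJ(x_i)\frac{K_{x_i}}{\omega(x_i)},\qquad\ell_a(p)=\sum_ia_iJ(x_i)p(x_i).$$

The $x_i$ are almost surely distinct, so the $K_{x_i}$ are linearly independent. The spaces $S_i=\{a:f_a\in V_i\}$ are therefore adapted and satisfy (3). Take $W=\mathscr T_r$ and $u_i=u_r(\theta_i)$. We first choose $r$ so that, with probability at least $1-1/t$,

$$\chi_t\le r^r.\tag{6}$$

In both choices below, $A\ge4$ is a constant, and $\log t\le(n+2)\log r$ for large $t$.

For part (1), let $r=\lceil A(t/\log t)^{1/(n+1)}\rceil$. Theorem B(1) and Proposition 3.1(1), with $\delta=1/t$, give

$$\log\chi_t\le C_m(tr^{-n}+\log t)\le C_m(A^{-n-1}r+1)\log t.$$

This implies (6) if $A=A(m)$ and then $t$ are large enough.

For part (2), let

$$r=\big\lceil A(tm^{1/n}\log^nt)^{1/(n+1)}\big\rceil,\qquad B=\min\big\{t,\ \lfloor(r/(72\log t))^n\rfloor\big\}.$$

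Since $m\le t$, we have $j\le2m^{1/n}\le2r/A$. For large $t$ we also have $B\ge1$ and $r\le t^2$. Theorem B(2) and Proposition 3.1(2) give

$$\log\chi_t\le C\Big(1+\frac{t\log^nt}{r^n}\Big)j\log t\le\frac CA\,r\log t,$$

and (6) follows for a large constant $A$.

Now assume (6), and let $k\ge6nr$ and $a\in S_t$. Put $g=\Pi_k\ell_a\in\mathscr G_k$, where $\Pi_k$ is the Taylor map of Lemma A.2. By (4), $\langle q,\Phi a\rangle=N_r^{-1/2}\ell_a(p_q)$. So (5) and Lemmas A.1(1) and A.2(1) give

$$\|\Phi a\|\le C^r\max_{|\alpha|\le2nr}|\ell_a(x^\alpha)|\le C^k(2nr)!\,\|g\|_\rho.$$

Using Lemma A.2(2), then (6), then $r^r(2nr)!\le k^{3nr}\le k^{k/2}$, we obtain

$$\|f_a-g\|_\infty\le C^kk^{-k}\|a\|_1\le C^kk^{-k/2}\|g\|_\rho\le\tfrac12k^{-k/4}\|g\|_\rho.$$

In particular $\|g\|_\rho\le2\|f_a\|_\rho$, and (2) follows. □

## 4 Proof of Theorem B and Proposition 3.1

*Proof.* **(Theorem B.)** (1) Let $d_i=\operatorname{dist}(u_i,\Phi S_{i-1})$, so that $0<d_i\le1$ almost surely. An element of $S_i$ has the form $a+\beta e_i$ with $a\in S_{i-1}$. Put $w=\Phi a$ and $w'=w+\beta u_i$. Then $\|w'\|\ge d_i|\beta|$, and also

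$$\|w'\|\ge\operatorname{dist}(w,\mathbb Ru_i)=\|w\|\operatorname{dist}(u_i,\mathbb Rw)\ge d_i\|w\|.$$

Thus $\chi_i\le(\chi_{i-1}+1)/d_i$, and by induction $\chi_t\le t\prod_id_i^{-1}$.

The space $\Phi S_{i-1}$ is $\mathscr F_{i-1}$-measurable, so $\mathbb E[d_i^{-\zeta}\mid\mathscr F_{i-1}]\le e^\kappa$. Hence $\mathbb E\prod_id_i^{-\zeta}\le e^{\kappa t}$, and Markov's inequality gives the claim.

(2) Cut $\{1,\dots,t\}$ into $\lceil t/B\rceil$ consecutive blocks of length at most $B$. For $i$ in a block $I=\{\tau+1,\dots,\tau'\}$, put

$$d_i=\operatorname{dist}\big(u_i,\ \Phi S_\tau+\operatorname{span}\{u_l:l\in I,\ l\ne i\}\big).$$

Conditioning on $\mathscr F_\tau$ gives $\mathbb P\{d_i<\eta\}\le\delta/t$, since a shorter block can only increase the distance. So with probability at least $1-\delta$, all $d_i\ge\eta$.

An element of $S_{\tau'}$ has the form $a+\sum_{i\in I}\beta_ie_i$ with $a\in S_\tau$. If $w'$ is its image under $\Phi$, then $|\beta_i|\le\|w'\|/\eta$, and therefore $\|\Phi a\|\le(1+B/\eta)\|w'\|$. It follows that

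$$1+\chi_{\tau'}\le(1+\chi_\tau)(1+B/\eta).$$

Multiplying over the blocks completes the proof. □

To bound the distance from a vector $u$ to a subspace, we exhibit a function $q$ orthogonal to the subspace with $\|q\|\le1$. The distance is then at least $|\langle q,u\rangle|$. Below, $r'=\lfloor r/2\rfloor$.

*Proof.* **(Proposition 3.1(1).)** Write $d(\theta)=\operatorname{dist}(u_r(\theta),U)$. Partition the torus into equal cubes of side $h\in[1/(8nr),1/(4nr)]$. We claim that on each cube $Q$,

$$\int_Q(d^{-1/(2m)}-1)\le C_m\int_Q(1-d^2).\tag{7}$$

If $d>1/2$ throughout $Q$, then $d^{-1/(2m)}-1\le d^{-2}-1\le4(1-d^2)$, and (7) holds. Otherwise (4) gives $d\le3/4$ throughout $Q$. In that case it suffices to bound the mean of $d^{-1/(2m)}$ over $Q$ by $C_m$.

Let $z$ be the center of $Q$ and $l=\lfloor r/(2m)\rfloor\ge r/(4m)$. Put $v(\theta)=\sin(l(\theta^1-z^1))$. For a univariate polynomial $P$ of degree at most $m$, the product

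$$q=u_{r'}(z)\cdot P(v)$$

lies in $\mathscr T_r$. These $P$ form a space of dimension $m+1$, so we can choose one with $q\perp U$ and $\max_{[-1,1]}|P|=1$. Then $\|q\|\le1$. By (4), the function $u_{r'}(z)$ is at least $\frac34N_{r'}^{1/2}$ on $Q$. Hence

$$d(\theta)\ge N_r^{-1/2}|q(\theta)|\ge c\,|P(v(\theta))|,\qquad\theta\in Q.$$

On $Q$ we have $\partial v/\partial\theta^1\ge l/2$. By Lemma A.1(2) in one variable, the fraction of $Q$ on which $|P(v)|\le\eta$ is at most $16\eta^{1/m}/(lh)\le C_m\eta^{1/m}$. Integrating this tail bounds the mean of $d^{-1/(2m)}$ over $Q$ by $C_m$, which proves (7).

If $(q_\nu)$ is an orthonormal basis of $U$, then $1-d^2=N_r^{-1}\sum_\nu q_\nu^2$. Its mean over the torus is at most $m/N_r$. Now sum (7) over the cubes. The integrand on the left is nonnegative and the density of $\theta_1$ is bounded, so the result follows. □

*Proof.* **(Proposition 3.1(2).)** We first leave out $U$ and show that, with probability at least $1-Ct^{-3}$,

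$$\operatorname{dist}\big(u_{r'}(\theta_1),\operatorname{span}\{u_{r'}(\theta_l):2\le l\le B\}\big)\ge t^{-C}.\tag{8}$$

Put $h=B^{-1/n}$ and define the entire periodic functions

$$\varphi(\theta)=\exp\Big(h^{-2}\sum_\nu(\cos\theta^\nu-1)\Big),\qquad F_i(\theta)=\prod_{l\le B,\ l\ne i}\big(1-\varphi(\theta-\theta_l)\big).$$

For real arguments $0\le F_i\le1$, and $F_i(\theta_l)=0$ when $l\ne i$.

On $[-\pi,\pi]^n$ we have $\varphi(\theta)\le e^{-c\|\theta\|^2/h^2}$. Consequently both $\varphi$ and $(1-\varphi)^{-1/4}-1$ have integral at most $Ch^n=C/B$. For the second function, note that the singularity $\|\theta/h\|^{-1/2}$ is integrable. Moreover $|\varphi(\theta+\mathrm iv)|\le e^n\varphi(\theta)$ for $v\in[-h,h]^n$, because $\cosh h-1\le h^2$. By independence and $(1+C/B)^B\le e^C$,

$$\mathbb E|F_i(\theta+\mathrm iv)|\le C,\qquad\mathbb E\,F_i(\theta_i)^{-1/4}\le C.$$

Shifting the contour in the Fourier integral gives $\mathbb E|\widehat F_i(\xi)|\le Ce^{-h\|\xi\|_1}$. Let $\widetilde F_i$ be the projection of $F_i$ on $\mathscr T_{r'}$. Then $\|\widetilde F_i\|\le1$, and since $hr'\ge24\log t$,

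$$\mathbb E\sup|F_i-\widetilde F_i|\le Ch^{-n}e^{-hr'}\le t^{-22}.$$

By Markov's inequality and a union bound, with probability at least $1-Ct^{-3}$ every $i\le B$ satisfies $F_i(\theta_i)\ge t^{-16}$ and $\sup|F_i-\widetilde F_i|\le t^{-18}$. On this event, for $w=\sum_{l\le B}a_lu_{r'}(\theta_l)$,

$$t^{-16}|a_i|\le\Big|\sum_la_lF_i(\theta_l)\Big|\le N_{r'}^{1/2}\|w\|+t^{-18}\|a\|_1.$$

Summing over $i$ and using $N_{r'}\le t^C$ gives $\|w\|\ge t^{-C}\|a\|_1$. This implies (8).

To include $U$, condition on $\theta_2,\dots,\theta_B$. Let $(q_\nu)$ be an orthonormal basis of the functions in $\mathscr T_{r'}$ vanishing at these points. The square of the distance in (8) equals $N_{r'}^{-1}\sum_\nu q_\nu(\theta_1)^2$. So (8) implies that some $|q_\nu(\theta_1)|\ge t^{-C}$.

Since $(j+1)^n>m$, for each $\nu$ there is a polynomial $P_\nu$, of degree at most $j$ in each variable, with

$$\|P_\nu\|_\infty=1,\qquad q_\nu\cdot P_\nu(\sin\theta)\perp U,$$

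where the sine is taken coordinatewise. This product lies in $\mathscr T_r$, has norm at most one, and is orthogonal to $u_r(\theta_2),\dots,u_r(\theta_B)$.

The $P_\nu$ do not depend on $\theta_1$, and $\sin\theta_1$ has a bounded density. By Lemma A.1(2) and a union bound, with probability at least $1-Ct^{-3}$,

$$|P_\nu(\sin\theta_1)|\ge(t^3N_r)^{-nj}\quad\text{for all }\nu.$$

On the intersection of the two events, the required distance is at least

$$N_r^{-1/2}\max_\nu|q_\nu(\theta_1)P_\nu(\sin\theta_1)|\ge t^{-Cj}.\qquad\square$$

## 5 Proof of the Converse

We match the moments of the target by a Kaczmarz iteration, in a norm which makes the iteration well conditioned.

Let $D=3k$ and $\Gamma(x)=e^{-(2D+n)\|x\|^2}$. Regard $\mathscr Q=\Gamma\mathscr P_D$ as a subspace of $L^2(\mathbb R^n)$, and let $v_i\in\mathscr Q$ represent evaluation at $x_i$. By Lemma A.3, for some $M$ with $1\le M\le Ck^n$,

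$$\|v_i\|^2\le M,\qquad\mathbb E\langle\phi,v_i\rangle^2\ge c\|\phi\|^2\quad(\phi\in\mathscr Q).\tag{9}$$

The same lemma gives $\|\Gamma x^\alpha\|\le C$ for $|\alpha|\le D$. Since $\Gamma\ge C^{-k}$ on $X$, we also have $\|p\|_\rho\le C^k\|\Gamma p\|$ for $p\in\mathscr P_D$.

Given $g\in\mathscr G_k$, let $\ell=\Pi_D^{-1}g$. This functional vanishes on the monomials of degree greater than $k$. On the others, $|\ell(x^\alpha)|\le C^kk!\,\|g\|_\rho$ by Lemma A.2(1). Define $\phi_0\in\mathscr Q$ by $\langle\phi_0,\Gamma p\rangle=\ell(p)$. By Lemma A.1(1),

$$\|\phi_0\|\le C^kk^k\|g\|_\rho.\tag{10}$$

For $\beta\in\mathbb R^t$ put $f^\beta=\sum_i\beta_i\Gamma(x_i)K_{x_i}/\omega(x_i)$. Its functional in Lemma A.2(2) is $p\mapsto\langle\sum\beta_iv_i,\Gamma p\rangle$. Parts (1) and (2) of that lemma, at degree $D$, give

$$\|f^\beta-g\|_\infty\le C\Big\|\phi_0-\sum_i\beta_iv_i\Big\|+C^kk^{-3k}\|\beta\|_1.\tag{11}$$

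*Proof.* **(Theorem A, part (3).)** Let $t_0=\lceil Ak^{n+1}\log k\rceil$. For $i\le t_0$ set

$$\beta_i=\langle\phi_{i-1},v_i\rangle/M,\qquad\phi_i=\phi_{i-1}-\beta_iv_i,$$

and set $\beta_i=0$ afterwards. Then

$$\|\phi_i\|^2\le\|\phi_{i-1}\|^2-\langle\phi_{i-1},v_i\rangle^2/M.$$

By (9), for a large constant $A$,

$$\mathbb E\|\phi_{t_0}\|^2\le e^{-ct_0/k^n}\|\phi_0\|^2\le k^{-6k}\|\phi_0\|^2.$$

Also $\|\beta\|_1\le t_0\|\phi_0\|\le C^k\|\phi_0\|$. By (10) and (11), the root mean square of $\|f^\beta-g\|_\infty$ is at most $C^kk^{-2k}\|g\|_\rho$. For large $k$ this is at most $k^{-k}\|g\|_\rho$. Finally, $t_0\le t$ if the constant $c$ in the statement is small. □

The same construction gives the batch counterpart. Bounds like its second part are classical [Chapter 11, Wendland 2005].

**Proposition 5.1.** *For large $k$, with probability at least $1-Ck^ne^{-ct/k^n}$, both of the following hold.*

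*(1) Every $g\in\mathscr G_k$ is within $k^{-k}\|g\|_\rho$ of $\operatorname{span}\{K_{x_1},\dots,K_{x_t}\}$ in the norm $\|\cdot\|_\infty$.*

*(2) Every $f\in\mathscr H_K$ vanishing at $x_1,\dots,x_t$ satisfies $\|f\|_\infty\le k^{-k}\|f\|_K$.*

*Proof.* We use the matrix Chernoff bound [Theorem 1.1, Tropp 2012]. Consider a sum of independent positive semidefinite $N\times N$ matrices of norm at most $M$, with mean at least $\mu I$. The sum is at least $\mu I/2$ except with probability at most $Ne^{-\mu/(8M)}$. By (9), $\Sigma=\sum_iv_i\otimes v_i\ge ctI$ with the stated probability.

For (1), take $\beta_i=\langle v_i,\Sigma^{-1}\phi_0\rangle$. Then $\sum\beta_iv_i=\phi_0$ and $\|\beta\|_1^2\le t\langle\phi_0,\Sigma^{-1}\phi_0\rangle\le C\|\phi_0\|^2$. Apply (10) and (11).

For (2), Lemma A.2(3) gives $p\in\mathscr P_D$ with $\|f-\omega p\|_\infty\le\epsilon:=C^kk^{-3k/2}\|f\|_K$. Thus $|p(x_i)|\le C\epsilon$ for all $i$. The bound on $\Sigma$ gives $\|\Gamma p\|\le C\epsilon$, and so $\|p\|_\infty\le C^k\epsilon$. The claim follows for large $k$. □

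## 6 Comparison with Batch Learning

For $s>0$, let $\mathscr C^s$ be the unit ball of the Hölder space of order $s$ on $X$. Jackson's theorem, applied to $f/\omega$, shows that every $f\in\mathscr C^s$ is uniformly within $Ck^{-s}$ of $\mathscr G_k$.

Let $y=f_\rho(x)+\sigma\varepsilon$, where $\varepsilon$ is standard normal and independent of $x$. Define

$$R_m(t)=\inf\ \sup_{f_\rho\in\mathscr C^s}\mathbb E\|\hat f-f_\rho\|_\rho^2.$$

The infimum is over estimators $\hat f$ which are outputs, after $t$ examples, of a scheme with $m$ registers. They may depend on $t,s,\sigma$ and $\rho_X$. Put $R_{\rm batch}(t)=R_t(t)$.

**Theorem C.** *Let $0\le\sigma\le1$ and $\Delta=(\sigma^2/t)^{2s/(2s+n)}$. The following hold for large $t$, with constants independent of $\sigma$.*

*(1) For each fixed $m$,*

$$c_m\Big[\Delta+\Big(\frac{\log t}t\Big)^{\frac{2s}{n+1}}\Big]\le R_m(t)\le R_1(t)\le C\Big[\Delta+\Big(\frac{\log t}t\Big)^{\frac{2s}{n+1}}\Big].$$

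*(2) $c\Delta\le R_{\rm batch}(t)\le C\big[\Delta+(\log t/t)^{2s/n}\big]$.*

*(3) $R_m(t)\ge c\,(t\,m^{1/n}\log^nt)^{-2s/(n+1)}$ for all $1\le m\le t$.*

*Remark 6.1.* Fix $m$ and $\sigma>0$. Online learning attains the batch rate for $s>1/2$. It loses a power of $\log t$ at $s=1/2$, and a power of $t$ for $s<1/2$.

For $\sigma=0$ it loses a power of $t$ at every smoothness. In that case (2) and (3) show that the batch rate requires $m\ge ct/(\log t)^{n^2+n+1}$ registers. We do not claim that (3) is sharp for intermediate $m$.

The lower bounds use a sign-counting argument of the kind in [Maiorov and Ratsaby 1999].

**Lemma 6.2.** *For large $k$ there is $f^*\in\mathscr C^s$ such that every $f$ of essential degree $k$ satisfies*

$$\rho_X\{x:\ f(x)f^*(x)\le0,\ |f^*(x)|\ge ck^{-s}\}\ge c.$$

*Proof.* Divide $X$ into $L=l^n$ equal cubes with centers $z_j$. Fix a smooth $\vartheta$ supported in $(-1,1)^n$ and equal to one on $[-1/2,1/2]^n$. For small $c$, all the functions

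$$f_\epsilon(x)=c\,l^{-s}\sum_j\epsilon_j\vartheta(l(x-z_j)),\qquad\epsilon\in\{\pm1\}^L,\tag{12}$$

lie in $\mathscr C^s$. Take $l=100(k+1)$, so that $L\ge100N$ with $N=\dim\mathscr G_k$. Let $Q=[-1/(2l),1/(2l)]^n$ and set $\operatorname{sgn}0=1$.

Fix $v\in Q$. By the Sauer–Shelah lemma, the vectors $(\operatorname{sgn}g(z_j+v))_j$ with $g\in\mathscr G_k$ number at most $(eL/N)^N$. By Hoeffding's inequality, a uniformly random $\epsilon$ differs from each of them in at least $L/4$ places, except with probability at most $(eL/N)^Ne^{-L/8}\le1/2$. By Fubini's theorem, some $\epsilon$ has this property for at least half of the $v\in Q$.

Put $f^*=f_\epsilon$. The union of the cubes $z_j+Q$ has volume one, and $|f^*|\ge ck^{-s}$ on it. Every $g\in\mathscr G_k$ has $\operatorname{sgn}g\ne\operatorname{sgn}f^*$ on a part of this union of volume at least $1/8$.

The case $f=0$ is clear. Otherwise take $g$ from (2). Then $f$ and $g$ have the same sign outside the set $\{|g|\le2k^{-k/4}\|g\|_\infty\}$. By Lemma A.1(2) this set has volume at most $Ck^{-1/4}\le1/16$. □

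*Proof.* **(Theorem C.)** *Lower bounds.* Take the least $k$ allowed by Theorem A(1) or A(2), and let $f_\rho=f^*$. By Lemma 6.2, with probability at least $1-1/t$ every element of $V_t$ has squared error at least $ck^{-2s}$. This gives (3) and the second term in (1).

The bound $c\Delta$ holds for all estimators and is classical [Stone 1982]. To see its dependence on $\sigma>0$, use (12) with $l=\lceil(t/\sigma^2)^{1/(2s+n)}\rceil$. Changing one sign changes $f_\epsilon$ by order $l^{-2s-n}$ in squared norm, so the two laws of the sample have Kullback–Leibler divergence at most $C$. Assouad's lemma [Section 2.7, Tsybakov 2009] then gives risk at least $cl^{-2s}$.

*Upper bounds.* We use the following consequence of [Theorem 3, Cohen, Davenport, and Leviatan 2013]. Let $E$ be an $N$-dimensional space of functions satisfying $\|h\|_\infty^2\le c(t/\log t)\|h\|_\rho^2$ for all $h\in E$, with $c$ small enough in terms of $s$. If $|f_\rho|\le1$, the least squares estimator in $E$, clipped to $[-1,1]$, has risk at most

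$$C\big(\operatorname{dist}_\rho(f_\rho,E)^2+\sigma^2N/t+t^{-2s}\big).$$

Apply this to the first half of the sample. Let $E$ be the piecewise polynomials of degree $\lceil s\rceil$ on $l^n$ equal cubes, where

$$l=\big\lfloor\min\{(t/\sigma^2)^{1/(2s+n)},\ c(t/\log t)^{1/n}\}\big\rfloor.$$

On this space $\|h\|_\infty^2\le Cl^n\|h\|_\rho^2$, and $\operatorname{dist}_\rho(f_\rho,E)\le Cl^{-s}$. We obtain an estimator $\tilde f$ with $|\tilde f|\le1$ and risk at most $C[\Delta+(\log t/t)^{2s/n}]$.

Let $g$ be the $L^2(X,dx)$ projection of $\tilde f$ on $\mathscr G_k$. Then

$$\|g\|_\rho\le C,\qquad\|g-f_\rho\|_\rho\le C\big(\|\tilde f-f_\rho\|_\rho+k^{-s}\big).$$

For (1), take $k=\lfloor c(t/\log t)^{1/(n+1)}\rfloor$. Use zero coefficients during the first half of the sample, and Theorem A(3) during the second half.

For (2), take $k=\lfloor c(t/\log t)^{1/n}\rfloor$, with $c$ so small that Proposition 5.1 fails with probability at most $t^{-2s}$. Output the approximation of $g$ which it provides, or zero if it fails. □

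The lower bound from Lemma 6.2 holds for any conditional law of $y$ with regression function $f^*$. It also survives clipping of the output, because it concerns signs. We can therefore compare directly with the usual batch algorithm,

$$f_{\lambda,\mathbf z}=\arg\min_{f\in\mathscr H_K}\ \mathscr E_{\mathbf z}(f)+\lambda\|f\|_K^2,\qquad\mathscr E_{\mathbf z}(f)=\frac1t\sum_i(f(x_i)-y_i)^2.$$

Write $[f]$ for $f$ clipped to $[-1,1]$. The next bound follows from standard arguments.

**Proposition 6.3.** *In place of Gaussian noise, assume $|y|\le1$. Let $f_\rho\in\mathscr C^s$, $k=\lceil(t/\log t)^{1/(2s+n)}\rceil$ and $\lambda=k^{-2k}$. For large $t$,*

$$\mathbb E\|[f_{\lambda,\mathbf z}]-f_\rho\|_\rho^2\le C(\log t/t)^{2s/(2s+n)}.$$

*Proof.* Choose $g\in\mathscr G_k$ with $\|g-f_\rho\|_\infty\le Ck^{-s}$. Lemmas A.1(1) and A.2(3) give $\lambda\|g\|_K^2\le\lambda C^kk!\le1/t$. Comparison with $f=0$ gives $\|f_{\lambda,\mathbf z}\|_K\le k^k$. So by Lemma A.2(3), $f_{\lambda,\mathbf z}$ is uniformly within $1/t$ of some $g'\in\mathscr G_{3k}$. Clipping does not increase $\mathscr E_{\mathbf z}$, and therefore

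$$\mathscr E_{\mathbf z}([g'])\le\mathscr E_{\mathbf z}(g)+C/t.$$

For an $N$-dimensional space $E$, [Theorems 9.4, 9.5 and 11.4, Györfi et al. 2002] give

$$\mathbb E\sup_{h\in E}\Big\{\|[h]-f_\rho\|_\rho^2-2\big(\mathscr E_{\mathbf z}([h])-\mathscr E_{\mathbf z}(f_\rho)\big)\Big\}\le\frac{CN\log t}{t}.$$

Take $E=\mathscr G_{3k}$. Since $\mathbb E(\mathscr E_{\mathbf z}(g)-\mathscr E_{\mathbf z}(f_\rho))=\|g-f_\rho\|_\rho^2$, the risk is at most $C(k^{-2s}+k^n\log t/t)$. □

Thus for $s<1/2$ and $|y|\le1$, clipped regularized least squares has a worst-case risk smaller by a power of $t$ than that of any scheme with a fixed number of registers, clipped or not.

There is also a gap when the target lies in the RKHS and there is no noise.

**Theorem D.** *Let $y=f_\rho(x)$ with $\|f_\rho\|_K\le1$, and put $L_t=t^{1/(n+1)}(\log t)^{n/(n+1)}$. The following hold for large $t$.*

*(1) For each fixed $m$ there is such an $f_\rho$ on which every scheme with $m$ registers has $\|\hat f-f_\rho\|_\rho\ge e^{-C_mL_t}$ with probability at least $1-1/t$.*

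*(2) Some estimator with one register has $\mathbb E\|\hat f-f_\rho\|_\rho^2\le e^{-cL_t}$ for all such $f_\rho$.*

*(3) The interpolant of least $\mathscr H_K$ norm has error at most $\exp(-ct^{1/n}(\log t)^{1-1/n})$ with probability at least $1-1/t$.*

*Proof.* (1) Take the least $k$ allowed by Theorem A(1). Let $f_\rho=\psi_\alpha$ with $\alpha=(k+1,0,\dots,0)$, in the notation of Lemma A.2(3). By Lemma A.1(1),

$$\|f_\rho\|_\rho\ge C^{-k}k^{-k/2},\qquad\operatorname{dist}_\rho(f_\rho,\mathscr G_k)\ge C^{-k}\|f_\rho\|_\rho.$$

If $\hat f$ satisfies (2), then

$$C^{-k}\|f_\rho\|_\rho\le2\|\hat f-f_\rho\|_\rho+k^{-k/4}\|f_\rho\|_\rho.$$

So the error is at least $k^{-k}\ge e^{-C_mL_t}$.

(2) Let $k=\lfloor c(t/\log t)^{1/(n+1)}\rfloor$, and let $\tilde f$ be the least-norm interpolant of the first half of the sample. Both $\tilde f$ and $f_\rho-\tilde f$ have $\mathscr H_K$ norm at most one. By Proposition 5.1(2), $\|\tilde f-f_\rho\|_\infty\le k^{-k}$ except with probability $e^{-cL_t}$. Truncate $\tilde f$ to $g\in\mathscr G_k$ by Lemma A.2(3), and apply Theorem A(3) to the second half. Each resulting error is at most $e^{-cL_t}$.

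(3) Apply Proposition 5.1(2) with $k=\lfloor c(t/\log t)^{1/n}\rfloor$. □

*Remark 6.4.* By Theorem D, the number of examples needed online for accuracy $\epsilon$ has order $\log^{n+1}(1/\epsilon)/(\log\log(1/\epsilon))^n$. This is also the order of the metric entropy of the unit ball of $\mathscr H_K$ in $C(X)$ [Kühn 2011]. In this sense each example contributes a bounded number of bits to an online expansion.

## 7 Adaline and Related Work

**Example 7.1.** Take the linear kernel, inputs uniform on the unit sphere of $\mathbb R^N$, and $y=\langle w^*,x\rangle$. Adding $x_i$ to a subspace of dimension $d<N$ multiplies the squared distance to $w^*$ by $1-1/(N-d)$ on average. So a scheme with $m<N$ registers has

$$\mathbb E\operatorname{dist}(w^*,V_t)^2\ge\Big(1-\frac1{N-m}\Big)^t\|w^*\|^2.$$

Adaline with unit steps has mean squared error $(1-1/N)^t\|w^*\|^2$, whereas batch learning is exact at $t=N$.

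For $m=1$ this effect is familiar from random direction search [Jägersküpper 2008] and from the randomized Kaczmarz method [Strohmer and Vershynin 2009], whose analysis we used in Section 5. Theorem B builds on the same observation. Its second part uses distances to spans to control a smallest singular value, as in [Rudelson and Vershynin 2008]. Kernel features are far from rotation invariant, since they lie on an $n$-dimensional surface. Proposition 3.1 supplies the estimates that replace this invariance.

Prescribed schedules, in some cases with averaging, are known to attain batch rates under suitable source conditions [Ying and Pontil 2008; Tarrès and Yao 2014; Dieuleveut and Bach 2016]. For rough targets, [Pillaud-Vivien, Rudi, and Bach 2018] improve the single-pass guarantees by using several passes. Learning curves for specified single-pass schedules are derived in [Zhang et al. 2025]. These results do not give a limit valid for every data-dependent rule. The lower bound of [Varre and Flammarion 2022] allows arbitrary coefficients, but it concerns the whole span of the stochastic gradients and so does not separate online from batch expansions.

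The closest earlier work we know is [Ma and Belkin 2017]. It shows that gradient descent with a stable constant step and a Gaussian kernel reaches only polylogarithmically many eigenfunctions. This is related to the logarithmic approximation error of [Smale and Zhou 2003], and Remark 2.3 is of the same kind. Theorem A determines the reach of the online algorithm when every restriction on the steps is removed.

A different line of work bounds the memory of a streaming learner in bits, for linear regression with Gaussian inputs [Sharan, Sidford, and Valiant 2019; OpenAI 2026]. There the learner lacks information about the target. Here it may know the target and remember every example, and the only restriction is on how it assembles its hypothesis.

## Appendix: Some Estimates

Here $k\ge1$, and $x^\alpha$ denotes the monomial with multi-index $\alpha$.

**Lemma A.1.** *Let $p=\sum p_\alpha x^\alpha\in\mathscr P_k$ be nonzero.*

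*(1) $\|p\|_\rho\le\|p\|_\infty\le\sum|p_\alpha|\le C^k\|p\|_\rho$.*

*(2) For $\eta>0$, the set $\{x\in X:|p(x)|\le\eta\|p\|_\infty\}$ has volume at most $4n2^n\eta^{1/k}$.*

*Proof.* For the last inequality in (1), expand $p$ in orthonormal tensor Legendre polynomials. There are at most $(k+1)^n$ terms. By the three-term recurrence, each basis polynomial has absolute coefficient sum at most $C^k$.

Part (2) restates the Remez inequality of [Brudnyi and Ganzburg 1973]: for $E\subseteq X$ of positive volume,

$$\|p\|_\infty\le(4n\operatorname{vol}X/\operatorname{vol}E)^k\sup_E|p|.\qquad\square$$

For a linear functional $\ell$ on $\mathscr P_k$, define

$$\Pi_k\ell=\omega\sum_{|\alpha|\le k}\frac{b^{|\alpha|}}{\alpha!}\,\ell(x^\alpha)\,x^\alpha.$$

This is a linear bijection from the dual of $\mathscr P_k$ onto $\mathscr G_k$.

**Lemma A.2.** *(1) For $|\alpha|\le k$ we have $|\ell(x^\alpha)|\le C^k\alpha!\,\|\Pi_k\ell\|_\rho$. Also $\|\Pi_k\ell\|_\infty\le e^{bn}\max_{|\alpha|\le k}|\ell(x^\alpha)|$.*

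*(2) If $\ell(p)=\sum\beta_ip(x_i)$, then*

$$\Big\|\sum_i\beta_i\frac{K_{x_i}}{\omega(x_i)}-\Pi_k\ell\Big\|_\infty\le C^kk^{-k}\|\beta\|_1.$$

*(3) The functions $\psi_\alpha=(b^{|\alpha|}/\alpha!)^{1/2}\omega x^\alpha$ form an orthonormal basis of $\mathscr H_K$. Truncating the expansion of $f\in\mathscr H_K$ at degree $k$ causes a uniform error of at most $C^kk^{-k/2}\|f\|_K$.*

*Proof.* The first bound in (1) follows from Lemma A.1(1). The basis in (3) is given in [Steinwart, Hush, and Scovel 2006]. The remaining bounds follow from

$$e^{b\langle x,x'\rangle}=\sum_\alpha\frac{b^{|\alpha|}}{\alpha!}x^\alpha x'^\alpha,\qquad\sum_{|\alpha|>k}\frac{b^{|\alpha|}}{\alpha!}=\sum_{j>k}\frac{(bn)^j}{j!}\le C^kk^{-k},$$

together with the Cauchy–Schwarz inequality in (3). □

**Lemma A.3.** *Let $D\ge1$ and $\phi=e^{-(2D+n)\|x\|^2}p$ with $p\in\mathscr P_D$. With $\|\phi\|$ the norm of $L^2(\mathbb R^n)$,*

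$$\sup\phi^2\le CD^n\|\phi\|^2,\qquad\int_X\phi^2\,dx\ge\tfrac12\|\phi\|^2.$$

*Proof.* Put $R^2=4D+2n$, and let $h_\alpha$ be the orthonormal Hermite functions. The functions $R^{n/2}h_\alpha(Rx)$ with $|\alpha|\le D$ form an orthonormal basis of the space of such $\phi$. Mehler's formula gives

$$\sum_\alpha\tau^{|\alpha|}h_\alpha(z)^2\le(\pi(1-\tau^2))^{-n/2},\qquad0<\tau<1.$$

Taking $\tau=e^{-1/D}$ yields $R^n\sum_{|\alpha|\le D}h_\alpha^2\le CD^n$, and the first bound follows by Cauchy–Schwarz.

Next, $h_\alpha$ is an eigenfunction of $-\nabla^2+\|z\|^2$ with eigenvalue $2|\alpha|+n$. Since $-\nabla^2$ is nonnegative,

$$\int\|x\|^2\phi^2\,dx\le\frac{2D+n}{R^2}\|\phi\|^2=\tfrac12\|\phi\|^2.$$

Outside $X$ we have $\|x\|\ge1$, which gives the second bound. □
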